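# One student per pair of teachers: local minimizers of overparameterized Gaussian mixtures with frozen weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the local minimizers of the KL loss near the ground truth when an overparameterized Gaussian mixture is trained with frozen, incorrect weights. With correct cluster weights, the students of each cluster merge at their teacher. We show that a generic mismatch, however small, replaces this picture by a combinatorial one. Take $m$ generic, well-separated teachers that form only acute triangles, as random teachers in high dimension do. Then exactly one student detaches for each pair of teachers, and it leaves the more overweight of the two clusters. All other students of a cluster coincide, so each of these minimizers has exactly $m(m+1)/2$ distinct means. We count the minimizers and locate them to leading order. Their distance to the ground truth scales as the square root of the mismatch, and their smallest curvature within the teachers' affine hull scales as its power $3/2$. The proof rests on an identity satisfied by any three students.

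## 1 Introduction

A Gaussian mixture model (GMM) with $m$ *teacher* components is often fitted with a larger number $n$ of *student* components:

$$
p^\star=\sum_{\ell=1}^m\pi^\star_\ell\,\phi(\cdot\mid\mu^\star_\ell),\qquad p_{\mu,\pi}=\sum_{i=1}^n\pi_i\,\phi(\cdot\mid\mu_i),
$$

where $\phi(\cdot\mid\theta)$ is the density of $\mathcal N(\theta,I_d)$. The extra students help gradient EM avoid bad local optima [8, 16], but they slow its final convergence [6, 15].

Wang, Charisopoulos and Fazel [14] address this slowdown by freezing the weights once the students have formed clusters $S_1,\dots,S_m$ around the teachers. They then minimize

$$
\mathcal L(\mu):=D_{\rm KL}(p^\star\,\|\,p_{\mu,\pi}).
$$

Suppose each cluster weight $\widehat\pi_\ell:=\sum_{i\in S_\ell}\pi_i$ equals $\pi^\star_\ell$. Then the loss has a *ravine*, a manifold of quartic growth on which Polyak steps make rapid progress. In general there is a mismatch

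$$
\Delta_\pi:=\max_\ell|\rho_\ell-1|,\qquad \rho_\ell:=\widehat\pi_\ell/\pi^\star_\ell,
$$

and their contraction guarantee stops on entering a core of radius $O(\Delta_\pi^{1/3})$ [14, Theorem 3.4]. The landscape inside the core is not described.

### 1.1 Our contributions

Estimated weights are rarely exact, so the core is where a frozen-weight method typically ends. Our question is:

> *What are the minimizers of the loss when the weights are frozen at the wrong values?*

One might expect $m$ merged clusters, each slightly displaced from its teacher. Under the assumptions of Section 3, this is never the case. We prove:

1. **A classification.** Local minimizers correspond bijectively to the ways of choosing one student for each pair of teachers, taken from the cluster with the larger $\rho_\ell$. The chosen students detach, and the others merge exactly.
2. **The true size of the core.** Every minimizer is at distance of order $\Delta_\pi^{1/2}e^{-r_{\min}^2/16}$ from the ground truth, where $r_{\min}$ is the smallest distance between teachers.
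3. **The fate of the ravine.** It disappears within the affine hull of the teachers. The smallest curvature there has order $\Delta_\pi^{3/2}e^{-3r_{\max}^2/16}$, where $r_{\max}$ is the largest distance.

The results are uniform in $\Delta_\pi$, which may be arbitrarily small or of constant size.

**Notation and basic constructions.** We take $\mu^\star_\ell=Rv_\ell$, with the shape $v_1,\dots,v_m$ fixed and $R$ large. For $k\ne\ell$, set

$$
r_{\ell k}:=\|\mu^\star_\ell-\mu^\star_k\|,\qquad \omega_{\ell k}:=e^{-r_{\ell k}^2/8},\qquad F_{\ell k}:=\Delta_\pi\,\omega_{\ell k}.
$$

The subscripts $\min$ and $\max$ denote extremes over pairs. Constants $c,C>0$ do not depend on $R$ or $\Delta_\pi$. We use the following exponential conventions throughout:

- $a\lesssim b$ means $|a|\le e^{CR}b$.
- $a\asymp b$ means that both are positive and $a\lesssim b\lesssim a$.
- $a\ll b$, also written $a=o(b)$, means $|a|\le e^{-cR^2}b$.

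Let $\widetilde\mu_i:=\mu^\star_\ell$ for $i\in S_\ell$, and let $U$ be the closed unit ball around $\widetilde\mu\in\mathbb R^{nd}$. Let $\mathcal H$ be the affine hull of the teachers. A point is *second-order stationary* if $\nabla\mathcal L=0$ and $\nabla^2\mathcal L$ is positive semidefinite there.

Given $\mu$, write $p=p_{\mu,\pi}$ and define

$$
h:=\frac{p^\star}{p},\qquad D(\theta):=\int h(x)\,\phi(x\mid\theta)\,dx .
$$

We call $D$ the *potential*. Up to an additive constant, it is Lindsay's gradient function [10]. Since $\nabla_{\mu_i}\mathcal L=-\pi_i\nabla D(\mu_i)$, all students of a stationary configuration are critical points of this one function.

## 2 Related work

**Gradient EM and ravines.** Xu, Fazel and Du [15] prove global convergence with frozen weights for a single teacher, where no mismatch can occur. Zhou et al. [16] treat separated teachers and reoptimize the weights at every step. The acceleration in [14] builds on the ravine theory of Davis, Drusvyatskiy and Jiang [4]; see also [3]. Our Lemma B.1 adapts the argument of [15], which tests the gradient against the displacement from the ground truth.

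**Landscapes of mixture likelihoods.** The closest structural result is due to Chen, Song, Xi and Zhang [2]. For equal weights, they decompose local minimizers into groups in which one student fits many teachers or many students fit one teacher. They bound the distances within a group. We determine which students coincide and where the others lie, when every group is of the second kind. With *free* weights in one dimension, an overparameterized mixture has no suboptimal local optima [17].

**Misspecification and splitting.** Dwivedi et al. [5] study EM under misspecification, and Serov, Balanov and Bendory [13] study an incorrect variance. Second-order criteria for splitting a component appear in [7, 11, 12]. Our square-root scale is a population analogue of the fourth-root statistical rate of Chen [1]. Le et al. [9] describe splitting caused by sampling noise through local second-moment matrices. Second moments alone do not determine the number of distinct means, and our classification depends on the third derivatives of $D$.

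## 3 Main results

### 3.1 Mismatch, splitting and detachment

We begin with a heuristic for two teachers on a line, the left one overweight. With both clusters merged, $h$ is a smoothed step that rises from left to right. Its tail gives $D$ positive second and third derivatives $M,T\asymp F_{12}$ at the left teacher. Spreading the left cluster to variance $\Sigma$ lowers the second derivative. In local coordinates,

$$
D(y)\approx\text{affine}+\tfrac12\,(M-\Sigma/\rho_1)\,y^2+\tfrac16\,T\,y^3 .
$$

The cluster spreads until $\Sigma\approx\rho_1M$. The remaining cubic has two critical points, a maximum and a minimum. Any number of students can share the maximum. Two students at the minimum could lower the loss by moving apart, so it holds just one.

With $m$ teachers, each cluster feels $m-1$ such effects in nonorthogonal directions, and a cubic in $m-1$ variables can have $2^{m-1}$ isolated critical points. We show that each pair of teachers still adds exactly one mean.

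### 3.2 From two teachers to $m$ teachers

**Assumption 1 (Teachers).** We have $m\ge2$ and $\pi^\star_\ell>0$. The points $v_1,\dots,v_m$ are affinely independent, and any three form an acute triangle. For each $\ell$, the distances $\|v_k-v_\ell\|$, $k\neq\ell$, are distinct.

**Assumption 2 (Weights).** For a fixed $\kappa>0$, we have $\pi_i\ge\kappa$ and $|\rho_k-\rho_\ell|\ge\kappa\Delta_\pi>0$ for $k\ne\ell$. Moreover,

$$
n_\ell:=|S_\ell|\ge q_\ell+2,\qquad\text{where}\quad q_\ell:=\#\{k:\rho_k<\rho_\ell\}.
$$

Assumption 1 holds for nonzero orthogonal vectors of distinct lengths. It also holds with high probability for independent standard Gaussian vectors in high dimension. Assumption 2 holds, for example, with uniform teacher and student weights and distinct cluster sizes of at least two.

An *assignment* chooses a student $i(\ell,k)\in S_\ell$ for each ordered pair with $\rho_\ell>\rho_k$, with no student chosen twice. Let $\Pi_{\ell k}$ be the total weight of the students in $S_\ell$ that are unassigned or assigned to a teacher farther from $\ell$ than $k$.

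For each $\ell$, apply Gram–Schmidt to the vectors $\mu^\star_k-\mu^\star_\ell$ in order of increasing length. Call the resulting unit vectors $e_{\ell k}$, and put $s_{\ell k}:=\langle e_{\ell k},\mu^\star_k-\mu^\star_\ell\rangle/r_{\ell k}>0$.

**Theorem 3.1 (Classification).** *Under Assumptions 1 and 2, there is $R_0=R_0(v,\pi^\star,n,d,\kappa)$ such that the following holds for $R\ge R_0$. The second-order stationary points of $\mathcal L$ in $U$ are strict local minimizers, and they correspond bijectively to assignments. At the minimizer of a given assignment:*

*(i) The unassigned students of $S_\ell$ all have the same mean $\nu_\ell$.*

*(ii) The student $i=i(\ell,k)$ satisfies $\mu_i-\nu_\ell=\delta_{\ell k}\,(e_{\ell k}+o(1))$, where*

$$
\delta_{\ell k}^2=\bigl(1+O(R^{-1})\bigr)\frac{\sqrt{2\pi}}{8}\Bigl(\frac1{\pi_i}+\frac1{\Pi_{\ell k}}\Bigr)\sqrt{\widehat\pi_\ell\widehat\pi_k}\,\Bigl(\frac{\rho_\ell}{\rho_k}-1\Bigr)s_{\ell k}^2\,r_{\ell k}\,\omega_{\ell k}.
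$$

*In particular, there are exactly $\prod_\ell n_\ell!/(n_\ell-q_\ell)!$ local minimizers in $U$, and each has exactly $m(m+1)/2$ distinct means.*

For example, take three clusters of sizes $7,7,6$, listed by decreasing $\rho_\ell$. The single minimizer of the matched problem becomes $294$ minimizers, each with six distinct means.

### 3.3 Distance and curvature under weight mismatch

**Theorem 3.2 (Scales).** *Every minimizer $\mu$ in Theorem 3.1 satisfies*

$$
\|\mu-\widetilde\mu\|\asymp F_{\max}^{1/2},\qquad \lambda:=\lambda_{\min}\bigl(\nabla^2(\mathcal L|_{\mathcal H^n})(\mu)\bigr)\asymp F_{\min}^{3/2}.
$$

*The kernel of the full Hessian has dimension $\bigl(n-\tfrac{m(m+1)}2\bigr)(d-m+1)$.*

At zero mismatch the kernel has dimension $(n-m)d$ [14, Theorem 3.1]. With one student per cluster, Proposition B.2(i) bounds the error by $e^{CR}F_{\max}$. The square root in Theorem 3.2 is therefore a cost of overparameterization.

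**Corollary 3.3 (Gradient EM).** *In the same setting, let $\mu^{(t+1)}=\mu^{(t)}-\eta\nabla\mathcal L(\mu^{(t)})$ with $0<\eta\le c$.*

*(i) From every $\mu^{(0)}\in U$, we have $\|\mu^{(t)}-\widetilde\mu\|^2\le C/(\eta t)+e^{CR}F_{\max}$.*

*(ii) Within $\mathcal H^n$, the iteration converges locally linearly to each minimizer, with worst-case asymptotic factor $1-\eta\lambda$.*

**Proof sketch.** The argument has three steps.

1. Acuteness makes the direct interaction of two clusters dominate any interaction through a third. Derivatives of $D$ involving $e_{\ell k}$ are then $\lesssim F_{\ell k}$ near teacher $\ell$ (Appendix B).
2. For any three students, the third derivative of $D$ applied to the three sides of their triangle averages to zero. Together with the second-order condition, this lets us treat the directions one at a time (Appendix C).
3. Each resulting configuration strictly minimizes the loss on a box containing every other candidate with the same assignment. This gives uniqueness. Existence follows by deforming the weights (Appendix D).

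### Discussion and future work

A mismatch changes the apparent number of components from $m$ to $m(m+1)/2$. The loss is positive at every resulting minimizer, so Polyak steps with lower bound zero become arbitrarily long near them. Our results concern the population loss near $\widetilde\mu$, with $n$ fixed and $R$ large. They leave open (i) obtuse teacher configurations; (ii) ties among the distances or among the $\rho_\ell$; and (iii) the case where $n$ grows with $R$.

# Appendix

## A Background

### A.1 Notation and standing assumptions

Assumptions 1 and 2 are in force, $R$ is large, and $\mu\in U$. The lower bound on $n_\ell$ is not used before Appendix C. For $i\in S_\ell$, put

$$
y_i:=\mu_i-\mu^\star_\ell,\qquad w_i:=\pi_i/\widehat\pi_\ell,\qquad \alpha_\ell:=1/\rho_\ell .
$$

The $w_i$ and $\alpha_\ell$ lie between positive constants, and $c\Delta_\pi\le|\alpha_k-\alpha_\ell|\le C\Delta_\pi$ for $k\ne\ell$. Also $\Delta_\pi\le C$, so $F_{\max}\ll1$.

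Write $\phi_k:=\phi(\cdot\mid\mu^\star_k)$ and $\psi_i:=\pi_i\phi(\cdot\mid\mu_i)/p$. Define

$$
\gamma_k:=\frac{\widehat\pi_k\phi_k}{\sum_{k'}\widehat\pi_{k'}\phi_{k'}},\qquad g_k:=\sum_{i\in S_k}w_i\frac{\phi(\cdot\mid\mu_i)}{\phi_k},\qquad \bar\alpha:=\sum_k\gamma_k\alpha_k,\qquad \bar g:=\sum_k\gamma_kg_k .
$$

Then $h=\bar\alpha/\bar g$. The vector $\nabla\log h$ is the difference between the teacher and student posterior means. Hence, for any $\ell$,

$$
\nabla\log h=\sum_{k\ne\ell}V_k\,(\mu^\star_k-\mu^\star_\ell)-\sum_kN_k, \tag{1}
$$

where

$$
V_k:=\gamma_k\Bigl(\frac{\alpha_k}{\bar\alpha}-\frac{g_k}{\bar g}\Bigr),\qquad N_k:=\sum_{i\in S_k}\psi_iy_i=\frac{\gamma_k\nabla g_k}{\bar g}.
$$

Differentiation under the integral and integration by parts give

$$
\nabla_{\mu_i}\mathcal L=-\pi_i\nabla D(\mu_i)=-\mathbb E_{p^\star}[\psi_i\nabla\log h], \tag{2}
$$

$$
\nabla^2\mathcal L[u,u]=\int\Bigl(\sum_i\pi_i\langle u_i,\nabla_{\mu_i}\phi(x\mid\mu_i)\rangle\Bigr)^2\frac hp\,dx-\sum_i\pi_i\nabla^2D(\mu_i)[u_i,u_i]. \tag{3}
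$$

When a cluster $\ell$ is fixed, put $z:=x-\mu^\star_\ell$. For functions of $x$, write $f\preceq f'$ if $|f|\le e^{C(R+\|z\|)}f'$. Thus

$$
g_k^{\pm1},\ \bar g^{\pm1},\ h^{\pm1},\ \phi_\ell/p\ \preceq\ 1.
$$

Set $I(f):=\int|f|\,e^{C_0\|z\|}\phi_\ell\,dx$. All our bounds on $I$ hold for every fixed $C_0$, so they pass through $\preceq$. Within distance one of $\mu^\star_\ell$, the derivatives of order at most four of $\theta\mapsto\int f\,\phi(\cdot\mid\theta)$ are $\lesssim I(f)$.

Finally, $\|\cdot\|_k$ denotes the $L^2$ norm on the cube $\mu^\star_k+[-1,1]^d$.

### A.2 Auxiliary results

The first lemma is a standard inequality of Turán type.

**Lemma A.1 (Exponential sums).** *If $f$ is a linear combination of at most $2n$ functions $e^{\langle y,x\rangle}$ with $\|y\|\le1$, then $|f(x)|\le Ce^{C\|x-\mu^\star_k\|}\|f\|_k$.*

*Proof.* Translate $\mu_k^\star$ to zero. In each coordinate, $f$ solves a monic linear ODE of order $2n$ with bounded constant coefficients. By compactness of the coefficients and of the unit sphere of initial data, the $L^2[-1,1]$ norm of a solution controls its initial data uniformly. Grönwall's inequality then gives the claim for $d=1$. Apply this case successively in each coordinate. ∎

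Put $\varepsilon:=\max_k\|\nabla g_k\|_k$. Since $\int g_k\phi_k=1$, the lemma gives

$$
g_k-1\preceq\varepsilon,\qquad V_k\preceq(\Delta_\pi+\varepsilon)\gamma_k,\qquad \langle b,N_k\rangle\preceq\gamma_k\|\partial_bg_k\|_k \tag{4}
$$

for every vector $b$.

We also have $p^\star N_\ell=h\,\widehat\pi_\ell\,\phi_\ell\nabla g_\ell$. Both $p^\star$ and $\gamma_\ell/\bar g$ are at least $c$ on the cube around $\mu^\star_\ell$. Therefore

$$
p^\star\langle b,N_\ell\rangle\preceq\phi_\ell\,\|\partial_bg_\ell\|_\ell,\qquad \mathbb E_{p^\star}\langle b,N_\ell\rangle^2\ge c\,\|\partial_bg_\ell\|_\ell^2 . \tag{5}
$$

**Lemma A.2 (Overlaps).** *Let $\sigma_k:=\gamma_k/(\gamma_k+\gamma_\ell)\ge\gamma_k$. For distinct $\ell,k,k'$,*

$$
I(\sigma_k)\lesssim\omega_{\ell k},\qquad I(\sigma_k\gamma_{k'})\ll\omega_{\ell k},\qquad \omega_{\ell k'}\,\omega_{k'k}\ll\omega_{\ell k}.
$$

*Proof.* For a probability vector $t$,

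$$
\prod_a\phi_a^{t_a}=\exp\Bigl(-\tfrac12\sum_{a<b}t_at_b\,r_{ab}^2\Bigr)\,\phi\Bigl(\cdot\Bigm|\sum_at_a\mu^\star_a\Bigr).
$$

The first bound follows from $\sigma_k\phi_\ell\le C\sqrt{\phi_k\phi_\ell}$. For the second, use

$$
\sigma_k\gamma_{k'}\phi_\ell\le C\min(\phi_\ell,\phi_k,\phi_{k'})\le C\phi_{k'}^{\,t}(\phi_k\phi_\ell)^{(1-t)/2}.
$$

The corresponding sum in the exponent is $\frac{(1-t)^2}4r_{\ell k}^2+\frac{t(1-t)}2(r_{\ell k'}^2+r_{k'k}^2)$. Its derivative at $t=0$ is $\frac12(r_{\ell k'}^2+r_{k'k}^2-r_{\ell k}^2)$, which is at least $cR^2$ by acuteness. A small fixed $t$ proves the second bound. The same acuteness inequality proves the third. ∎

**Lemma A.3 (Triangle identity).** *Let $\varphi\in C^3$, $\xi=\theta_2-\theta_1$ and $\xi'=\theta_3-\theta_2$. Then*

$$
\langle\xi',\nabla\varphi(\theta_1)\rangle-\langle\xi+\xi',\nabla\varphi(\theta_2)\rangle+\langle\xi,\nabla\varphi(\theta_3)\rangle=\tfrac12\,\overline{\nabla^3\varphi}\,[\xi,\xi',\xi+\xi'],
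$$

*where the bar denotes an average over the triangle $\theta_1\theta_2\theta_3$.*

*Proof.* The left side equals $\int_0^1\bigl(\nabla^2\varphi(\theta_2+t\xi')-\nabla^2\varphi(\theta_2-t\xi)\bigr)[\xi,\xi']\,dt$. The two arguments differ by $t(\xi+\xi')$. Apply the fundamental theorem of calculus once more. ∎

The first assertion of the next lemma is [2, Corollary 2] in the case of equal weights.

**Lemma A.4 (Reduction to the hull).** *Every stationary point lies in $\mathcal H^n$. Its Hessian is block diagonal with respect to the directions parallel and perpendicular to $\mathcal H$. The perpendicular block is positive semidefinite, with nullity $(n-N)(d-m+1)$ if there are $N$ distinct means. Finally, projecting the students onto $\mathcal H$ strictly decreases $\mathcal L$ unless they already lie there.*

*Proof.* Put the origin in $\mathcal H$ and take $b\perp\mathcal H$. By (1), $\partial_b\log h=-\sum_i\psi_i\langle b,\mu_i\rangle$. At a stationary point, (2) shows that this function has zero mean square. Hence $\sum_i\pi_i\langle b,\mu_i\rangle\phi(\cdot\mid\mu_i)=0$. Integrating against $\langle b,x\rangle$ gives $\sum_i\pi_i\langle b,\mu_i\rangle^2=0$.

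Now $h$ and $D$ are constant in the perpendicular directions. The cross terms in (3) vanish by symmetry, and the perpendicular block is $\mathbb E_{p^\star}\|\sum_i\psi_iu_i\|^2$. Distinct Gaussians are linearly independent. So this form vanishes exactly when $\sum\pi_iu_i=0$ on every group of coincident students.

For the last assertion, apply the chain rule for KL divergence to $x=(x_{\mathcal H},x_\perp)$. The conditional term vanishes only if $x_\perp$ is standard Gaussian under $p$. Its second moment then forces all students into $\mathcal H$. ∎

## B Geometry of the potential

**Lemma B.1 (Coercivity).** *For every $\mu\in U$, with $A:=e^{CR}F_{\max}$ and $y=\mu-\widetilde\mu$,*

$$
\langle\nabla\mathcal L,y\rangle\ge c\varepsilon^2-A\varepsilon,\qquad \|\nabla\mathcal L\|\le C\varepsilon+A,\qquad \varepsilon\ge c\|y\|^2 .
$$

*Proof.* Fix $\ell$. By (1) and (4),

$$
\nabla\log h+N_\ell\preceq(\Delta_\pi+\varepsilon)(1-\gamma_\ell).
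$$

Lemma A.2 gives $I(1-\gamma_\ell)\lesssim\omega_{\max}$. By (2) and (5),

$$
\sum_{i\in S_\ell}\langle\nabla_{\mu_i}\mathcal L,y_i\rangle=-\mathbb E_{p^\star}\langle N_\ell,\nabla\log h\rangle\ge c\|\nabla g_\ell\|_\ell^2-e^{CR}\omega_{\max}(\Delta_\pi+\varepsilon)\varepsilon .
$$

Summing over $\ell$ proves the first bound.

For $i\in S_\ell$ we have $p^\star\psi_i\preceq\phi_\ell$, so

$$
\|\nabla_{\mu_i}\mathcal L\|\le\int h\,\phi_\ell\|\nabla g_\ell\|+e^{CR}\omega_{\max}(\Delta_\pi+\varepsilon).
$$

The integral is at most $C\varepsilon$, because $h-\alpha_\ell/g_\ell\preceq1-\gamma_\ell$ and $1/g_\ell\le Ce^{\|z\|}$.

Finally, $\sum_{i\in S_\ell}w_i\|y_i\|^2=\int\langle z,\nabla g_\ell\rangle\phi_\ell\le C\varepsilon$. ∎

In particular, stationary points satisfy

$$
\varepsilon\lesssim F_{\max}\ll\Delta_\pi. \tag{6}
$$

From here through the proof of Theorem 3.1 we work within $\mathcal H$, as Lemma A.4 permits. Thus $d=m-1$.

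Fix $\ell$ and list the other teachers as $k_1,\dots,k_{m-1}$ by increasing distance. Abbreviate $e_j=e_{\ell k_j}$ and $F_j=F_{\ell k_j}$, so that

$$
F_1\gg F_2\gg\dots\gg F_{m-1},\qquad F_m:=0 .
$$

We use coordinates in the basis $(e_j)$, with origin $\mu^\star_\ell$. Define

$$
J:=\{j:\rho_{k_j}<\rho_\ell\},\qquad \Sigma_{aj}:=\sum_{i\in S_\ell}w_iy_{ia}y_{ij},\qquad W(\xi):=\max_aF_a|\xi_a| .
$$

**Proposition B.2 (One scale per direction).** *At a stationary point in $U$:*

*(i) For all $a,j$, we have $\sum_{i\in S_\ell}w_iy_{ij}\lesssim F_j$ and $\Sigma_{aj}\lesssim F_j$. In particular, $y_{ij}\lesssim\sqrt{F_j}$ for $i\in S_\ell$.*

*(ii) On the unit ball,*

$$
\nabla^2D[\xi,\xi']\lesssim W(\xi)\|\xi'\|,\qquad \nabla^3D[\xi,\xi',\xi'']\lesssim W(\xi)\|\xi'\|\|\xi''\| .
$$

*(iii) On the convex hull of the cluster,*

$$
\partial_j^2D=M_j-\alpha_\ell\Sigma_{jj}+o(F_j),\qquad \partial_j^3D=T_j+o(F_j).
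$$

*The numbers $M_j,T_j$ do not depend on $\mu$. They satisfy $|M_j|\asymp|T_j|\asymp F_j$, and they are positive for $j\in J$ and negative otherwise.*

*Proof.* **Moments.** By affine independence, there are vectors $b_k$ with

$$
\langle b_k,v_a-v_{a'}\rangle=\mathbf 1_{a=k}-\mathbf 1_{a'=k}\quad\text{for all }a,a'.
$$

For $k\ne\ell$, equation (1) becomes

$$
\partial_{b_k}\log h=RV_k-\sum_{k'}\langle b_k,N_{k'}\rangle. \tag{7}
$$

By (2), this function is orthogonal to $\langle b_k,N_\ell\rangle$ in $L^2(p^\star)$. Put $\varepsilon_{\ell k}:=\|\partial_{b_k}g_\ell\|_\ell$. Then (4), (5) and Lemma A.2 give

$$
\varepsilon_{\ell k}\lesssim(\Delta_\pi+\varepsilon)\,\omega_{\ell k}+\sum_{k'\ne\ell}\omega_{\ell k'}\,\varepsilon_{k'k}.
$$

Let $\Lambda$ be the maximum of $\varepsilon_{\ell k}/F_{\ell k}$ over all ordered pairs of distinct teachers. The term $k'=k$ is $o(F_{\ell k})$ by (6). Each other term of the sum is at most $\Lambda\Delta_\pi\omega_{\ell k'}\omega_{k'k}\ll\Lambda F_{\ell k}$. Hence $\Lambda\lesssim1+o(\Lambda)$, and therefore

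$$
\varepsilon_{\ell k}\lesssim F_{\ell k},\qquad \sum_{k'\ne\ell}\omega_{\ell k'}\,\varepsilon_{k'k}\ll F_{\ell k}. \tag{8}
$$

The Gram–Schmidt construction gives

$$
e_j=\sum_{a\ge j}\langle e_j,v_{k_a}-v_\ell\rangle\,b_{k_a}. \tag{9}
$$

Thus $\|\partial_jg_\ell\|_\ell\lesssim F_j$. The two moments in (i) equal $\int\phi_\ell\,\partial_jg_\ell$ and $\int\phi_\ell\,z_a\,\partial_jg_\ell$, so Lemma A.1 proves (i).

**Leading terms.** Multiply (7) by $h$. By (4),

$$
hV_k-\gamma_k(\alpha_k-\bar\alpha)\preceq\varepsilon\gamma_k .
$$

Expanding $\bar\alpha$ and using $\gamma_k\gamma_\ell=\sigma_k(1-\sigma_k)(\gamma_k+\gamma_\ell)^2$ gives

$$
\gamma_k(\alpha_k-\bar\alpha)-(\alpha_k-\alpha_\ell)\sigma_k(1-\sigma_k)\preceq\Delta_\pi\,\sigma_k\sum_{k'\ne k,\ell}\gamma_{k'} .
$$

Also $R\sigma_k(1-\sigma_k)=\partial_{b_k}\sigma_k$, and

$$
h\langle b_k,N_\ell\rangle-\alpha_\ell\,\partial_{b_k}g_\ell\preceq\varepsilon_{\ell k}\,(\varepsilon+1-\gamma_\ell).
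$$

By (6), (8) and Lemma A.2, each of these three errors has $I(\cdot)\ll F_{\ell k}$. So does $h\langle b_k,N_{k'}\rangle$ for $k'\neq\ell$. Combining this with (9), and writing $k=k_j$, we obtain

$$
\partial_jh=(\alpha_k-\alpha_\ell)\,\partial_j\sigma_k-\alpha_\ell\,\partial_jg_\ell+E_j,\qquad I(E_j)\ll F_j. \tag{10}
$$

In particular $I(\partial_jh)\lesssim F_j$, which proves (ii).

**Signs.** Gaussian convolution sends $g_\ell$ to $\sum_iw_ie^{\langle y_i,\theta\rangle}$. On the convex hull of the cluster, $\|\theta\|\ll1$. By (i), the second and third derivatives of this sum in direction $e_j$ are $\Sigma_{jj}+o(F_j)$ and $o(F_j)$.

Convolution sends $\sigma_k$ to a function $G$ of the coordinate along $\mu^\star_k-\mu^\star_\ell$. Its first four derivatives are $\lesssim\omega_{\ell k}$ on $[-1,1]$. Thus (10) gives the expansions in (iii), with

$$
M_j=(\alpha_k-\alpha_\ell)\,s_{\ell k}^2\,G''(0),\qquad T_j=(\alpha_k-\alpha_\ell)\,s_{\ell k}^3\,G'''(0). \tag{11}
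$$

Let $r=r_{\ell k}$ and $t_0=\frac12\log(\widehat\pi_k/\widehat\pi_\ell)$, and let $\mathrm{He}_a$ be the monic Hermite polynomial. Centering at the midpoint of the two teachers gives, for $a=2,3$,

$$
\begin{aligned}
G^{(a)}(0)&=\frac{\omega_{\ell k}}{\sqrt{2\pi}}\sqrt{\frac{\widehat\pi_k}{\widehat\pi_\ell}}\int\frac{\mathrm{He}_a(r/2+t)\,e^{-t^2/2}}{2\cosh(rt/2+t_0)}\,dt\\
&=\bigl(1+O(R^{-1})\bigr)\frac{\omega_{\ell k}}{\sqrt{2\pi}}\sqrt{\frac{\widehat\pi_k}{\widehat\pi_\ell}}\,\Bigl(\frac r2\Bigr)^a\frac\pi r .
\end{aligned} \tag{12}
$$

The second line follows by rescaling $t$ by $r$. This proves the claimed signs and sizes. ∎

## C Splitting of a cluster

We keep the coordinates of Appendix B and write $H_i:=\nabla^2D(y_i)$. The symbol $\bar T$ denotes an average of $\nabla^3D$, possibly different at each occurrence. Such averages inherit the bounds of Proposition B.2. If $\xi=y_{i'}-y_i$ joins two students at a stationary point, Taylor's formula gives

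$$
H_i\,\xi=-\tfrac12\bar T[\xi,\xi,\cdot],\qquad H_{i'}\,\xi=\tfrac12\bar T[\xi,\xi,\cdot],\qquad H_{i'}-H_i=\bar T[\xi,\cdot,\cdot]. \tag{13}
$$

For a set $B$ of students, $w(B)$ denotes $\sum_{i\in B}w_i$.

**Proposition C.1.** *Let $\mu\in U$ be second-order stationary. There are distinct students $i_j\in S_\ell$ and numbers $\delta_j\asymp\sqrt{F_j}$, for $j\in J$, with the following properties. Put $B_j:=S_\ell\setminus\{i_a:a\in J,\ a\le j\}$.*

*(a) All students in $B_{m-1}$ coincide.*

*(b) For $j\in J$ and $i\in B_j$, the difference $\xi=y_{i_j}-y_i$ satisfies $\xi=\delta_j(e_j+o(1))$ and $W(\xi)\lesssim F_j\delta_j$.*

*(c) For $j\in J$,*

$$
\delta_j^2=\Bigl(\frac1{w_{i_j}}+\frac1{w(B_j)}\Bigr)\frac{M_j}{\alpha_\ell}+o(F_j),
$$

*and $i_j$ is the unique maximizer of $y_{ij}$ over $i\in S_\ell$.*

*(d) The indices $(i_a)$ determine every coordinate $y_{ij}$ up to $o(\sqrt{F_j})$.*

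*Proof.* We construct the $B_j$ by induction, starting from $B_0=S_\ell$. We require every difference $\xi$ between two students of $B_j$ to satisfy

$$
F_j|\xi_j|\lesssim F_j\sum_{a<j}|\xi_a|+\sum_{a>j}F_a|\xi_a|. \tag{P$_j$}
$$

Suppose a difference satisfies $(\mathrm P_1),\dots,(\mathrm P_j)$. In each inequality, the first term on the right is $o(W(\xi))$. Substituting downward from index $j$ gives $W(\xi)\lesssim\max_{a>j}F_a|\xi_a|$. Hence $\xi_a\ll\|\xi\|$ for $a\le j$, and Proposition B.2(i) yields

$$
W(\xi)\lesssim F_{j+1}\|\xi\|,\qquad \|\xi\|\lesssim\sqrt{F_{j+1}}. \tag{14}
$$

For $j=0$, these bounds hold directly. For $j=m-1$, they give (a). Assume now that the construction, including (b), is complete through index $j-1$.

**Step 1: earlier detached students have negligible $j$th coordinate.** Fix $i_0\in B_{j-1}$ and $a\in J$ with $a<j$. By Proposition B.2(i),

$$
\sum_{i\in S_\ell}w_i\,\frac{y_{ij}}{\sqrt{F_j}}\cdot\frac{y_{ia}-y_{i_0a}}{\sqrt{F_a}}\lesssim\sqrt{F_j/F_a}\ll1 .
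$$

Both fractions are always $\lesssim1$. The second is $o(1)$ for $i\in B_a$ by (14), and is $\asymp1$ for $i=i_a$ by (b). The remaining terms come from students detached before $i_a$. Induction on $a$, followed by the bound on the first moment, gives

$$
y_{ij}\ll\sqrt{F_j}\quad(i\in S_\ell\setminus B_{j-1}),\qquad \sum_{i\in B_{j-1}}w_iy_{ij}\ll\sqrt{F_j}. \tag{15}
$$

**Step 2: the case $j\notin J$.** Set $B_j=B_{j-1}$. Any difference $\xi$ joins two critical points of $D$, so $\bar H\xi=0$, where $\bar H$ is the average Hessian along the segment. Proposition B.2 gives $-\bar H_{jj}\asymp F_j$ and $\bar H_{ja}\lesssim\min(F_j,F_a)$. Row $j$ of $\bar H\xi=0$ therefore implies $(\mathrm P_j)$. By (14) and (15), $y_{ij}\ll\sqrt{F_j}$ for all $i\in S_\ell$, which is (d) for this coordinate.

For the remaining steps, let $j\in J$, and let $\delta\lesssim\sqrt{F_j}$ be the diameter of $\{y_i:i\in B_{j-1}\}$.

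**Step 3: the students in $B_{j-1}$ spread.** Take two of them, $i$ and $i'$. Apply (3) with $u_i=e_j/\pi_i$, $u_{i'}=-e_j/\pi_{i'}$ and all other entries zero. The integral is $\lesssim\delta^2$. Since the Hessian is positive semidefinite, Proposition B.2(iii) gives

$$
M_j-\alpha_\ell\Sigma_{jj}\le e^{CR}\delta^2+o(F_j).
$$

By (15), $\Sigma_{jj}\le\delta^2+o(F_j)$. Hence $\delta\asymp\sqrt{F_j}$.

**Step 4: they form two groups.** Call a difference $\xi$ within $B_{j-1}$ *long* if $\|\xi\|\ge\delta/2$. By (14) at index $j-1$ and Proposition B.2(i), a long difference satisfies

$$
\xi/\|\xi\|=\pm e_j+o(1),\qquad W(\xi)\lesssim F_j\|\xi\|.
$$

For two long differences, Proposition B.2(ii) and (iii) then give

$$
|\bar T[\xi,\xi',e_j]|\asymp F_j\delta^2,\qquad \bar T[\xi,\xi',e_a]\lesssim\min(F_j,F_a)\,\delta^2 .
$$

Lemma A.3 with $\varphi=D$ says that $\bar T$ vanishes on the three sides of any triangle of students. Expanding the third side in coordinates proves the following.

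$(\ast)$ *If a triangle in $B_{j-1}$ has two long sides, its third side satisfies $(\mathrm P_j)$.*

Choose $i^-,i^+\in B_{j-1}$ at distance $\delta$, with $y_{i^+j}>y_{i^-j}$. Any other student of $B_{j-1}$ is at distance at least $\delta/2$ from one of them. By $(\ast)$ and (14), it is at distance $o(\delta)$ from the other.

**Step 5: the group of $i^+$ is a singleton.** Suppose that a third student $i\in B_{j-1}$ is close to $i^+$. Put $\xi=y_{i^+}-y_{i^-}$ and $\xi'=y_i-y_{i^+}$, so that $\|\xi'\|\ll\delta$. Move each of the three students along the opposite side of their triangle:

$$
u_{i^-}=\frac{\xi'}{\pi_{i^-}},\qquad u_{i^+}=-\frac{\xi+\xi'}{\pi_{i^+}},\qquad u_i=\frac{\xi}{\pi_i}.
$$

By Lemma A.3 with $\varphi=\phi(x\mid\cdot)$, the integral in (3) is $\lesssim\delta^6\ll F_j\delta^3$. The sum subtracted in (3) is

$$
\frac{H_{i^-}[\xi',\xi']}{\pi_{i^-}}+\frac{H_{i^+}[\xi+\xi',\xi+\xi']}{\pi_{i^+}}+\frac{H_i[\xi,\xi]}{\pi_i}.
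$$

Use (13) to express all three Hessians through $H_{i^+}$, and then through $\bar T$. Both $\xi$ and $\xi'$ satisfy $W(\cdot)\lesssim F_j\|\cdot\|$. Every term containing $\xi'$ is therefore $\lesssim F_j\delta^2\|\xi'\|\ll F_j\delta^3$. The sum equals

$$
\tfrac12\bigl(\pi_{i^+}^{-1}+\pi_i^{-1}\bigr)T_j\delta^3+o(F_j\delta^3).
$$

Since $T_j\asymp F_j$, the Hessian form is negative, a contradiction.

Set $i_j=i^+$ and $\delta_j=\delta$. All students of $B_j$ are within $o(\delta)$ of $i^-$, which proves (b). Applying $(\ast)$ with apex $i_j$ proves $(\mathrm P_j)$.

**Step 6: the positions.** By (13), $H_{i^+}[\xi/\delta,e_j]\lesssim F_j\delta\ll F_j$. Since $\xi/\delta=e_j+o(1)$, also $H_{i^+}[e_j,e_j]\ll F_j$. Proposition B.2(iii) now gives

$$
\alpha_\ell\Sigma_{jj}=M_j+o(F_j).
$$

By (b) and (15), up to an error $o(\sqrt{F_j})$,

$$
y_{ij}=\begin{cases}\delta\,w(B_j)/w(B_{j-1}),&i=i_j,\\ -\delta\,w_{i_j}/w(B_{j-1}),&i\in B_j,\\ 0,&i\in S_\ell\setminus B_{j-1}.\end{cases}
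$$

Thus $\Sigma_{jj}=\delta^2\,w_{i_j}w(B_j)/w(B_{j-1})+o(F_j)$. This proves (c) and (d) for index $j$ and completes the induction. ∎

## D Curvature and counting

**Proposition D.1 (Growth on a box).** *Let $\mu\in U$ be second-order stationary. Suppose $\langle u_i,e_{\ell k}\rangle\ll\sqrt{F_{\ell k}}$ for all $\ell\ne k$ and $i\in S_\ell$. Then*

$$
\mathcal L(\mu+u)-\mathcal L(\mu)\ge e^{-CR}F_{\min}^{3/2}\|u\|^2 .
$$

*Proof.* Let $p'$ and $g_k'$ correspond to $\mu+u$, while $D$ remains the potential of $\mu$. We have the identity

$$
\mathcal L(\mu+u)-\mathcal L(\mu)=\mathbb E_{p^\star}\Bigl[\frac{p'}p-1-\log\frac{p'}p\Bigr]-\sum_i\pi_i\bigl(D(\mu_i+u_i)-D(\mu_i)\bigr). \tag{16}
$$

Put $\tau:=\max_k\|g'_k-g_k\|_k$, and consider the cube attaining the maximum. There $p'/p$ lies between positive constants, and

$$
\frac{p'}p-1=\sum_k\frac{\gamma_k(g_k'-g_k)}{\bar g}.
$$

By Lemma A.1, the other clusters contribute $o(\tau)$ on this cube. The expectation in (16) has a nonnegative integrand, so it is at least $c\tau^2$.

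We estimate the sum in (16) one cluster at a time.

**An adapted basis.** Let $y_0$ be the common position of $B_{m-1}$, and let $H_0:=\nabla^2D(y_0)$. For $a\in J$, write

$$
y_{i_a}-y_0=t_af_a,\qquad \langle f_a,e_a\rangle=1,\qquad t_a\asymp\sqrt{F_a}.
$$

For $a\notin J$, set $f_a=e_a$. In both cases $f_a=e_a+o(1)$ and $W(f_a)\lesssim F_a$.

Expand $u_i=\sum_au_{ia}f_a$. The matrix with $(b,a)$ entry $\sqrt{F_a/F_b}\,\langle f_a,e_b\rangle$ has unit diagonal. Its entries are $\lesssim1$ below the diagonal and $o(1)$ above it. Its inverse is therefore $\lesssim1$, and the hypothesis gives

$$
u_{ia}\ll\sqrt{F_a}. \tag{17}
$$

Set $Q:=\sum_{i\in S_\ell}\sum_aF_a^{3/2}u_{ia}^2$.

**The Hessian at $y_0$.** For $a\in J$, equation (13) and Proposition B.2 give

$$
-H_0[f_a,f_a]\asymp F_a^{3/2},\qquad H_0[f_a,f_b]\lesssim\sqrt{F_a}\,\min(F_a,F_b).
$$

For $a\notin J$, we have $-H_0[f_a,f_a]\asymp F_a$ and $H_0[f_a,f_b]\lesssim\min(F_a,F_b)$.

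Every off-diagonal entry is negligible compared with the geometric mean of the two corresponding diagonal entries:

- If $a<b$ both lie in $J$, then $F_b^{3/2}\ll(F_aF_b)^{3/4}$.
- If only $a$ lies in $J$, then $F_a\sqrt{F_b}\ll F_a^{3/4}\sqrt{F_b}$.
- If neither lies in $J$, then $\min(F_a,F_b)\ll\sqrt{F_aF_b}$.

Consequently,

$$
-\sum_{i\in S_\ell}\pi_iH_0[u_i,u_i]\ge e^{-CR}Q. \tag{18}
$$

**The cubic remainder.** Since $\nabla D(y_i)=0$,

$$
D(y_i+u_i)-D(y_i)=\tfrac12H_i[u_i,u_i]+\tfrac16\bar T[u_i,u_i,u_i].
$$

For $a,b\le j$, Proposition B.2(ii) and (17) give

$$
\bar T[f_a,f_b,f_j]\,u_{ia}u_{ib}u_{ij}\ll F_j^{3/2}|u_{ia}u_{ib}|\le Q .
$$

So the cubic terms total $o(Q)$.

**The detached students.** By (13), $\|H_{i_a}-H_0\|\lesssim F_a^{3/2}$. We claim that

$$
F_a^{3/2}\|u_{i_a}\|^2\ll Q+\tau^2. \tag{19}
$$

For coordinates $b<a$, this follows from $F_a\ll F_b$. For $b\ge a$, consider the change in second moments,

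$$
\Xi:=\sum_{i\in S_\ell}w_i\bigl[(y_i+u_i-y_0)^{\otimes2}-(y_i-y_0)^{\otimes2}\bigr]=\int(z-y_0)^{\otimes2}(g'_\ell-g_\ell)\,\phi_\ell .
$$

Lemma A.1 gives $\|\Xi\|\le C\tau$. The coefficient of $f_a\otimes f_b$ in $\Xi$ is

$$
w_{i_a}t_a\,u_{i_ab}+w_{i_b}t_b\,u_{i_ba}+\sum_iw_i\,u_{ia}u_{ib},
$$

where the middle term is absent if $b\notin J$. For $b=a$, the first two terms are equal. For $b>a$ in $J$, we have $t_b\ll\sqrt{F_a}$. Together with (17), this gives in every case

$$
\sqrt{F_a}\,|u_{i_ab}|\lesssim\tau+o(\sqrt{F_a})\max_i|u_{ia}| .
$$

Squaring and multiplying by $\sqrt{F_a}\ll1$ proves (19).

By (18) and (19), this cluster's contribution to the last term of (16), including its minus sign, is at least $e^{-CR}Q-o(\tau^2)$. The term $c\tau^2$ absorbs the errors from all clusters, and $Q\ge cF_{\min}^{3/2}\sum_{i\in S_\ell}\|u_i\|^2$. ∎

**Proof of Theorem 3.1.** Proposition C.1 associates an assignment to each second-order stationary point and gives (i). Parts (b) and (c) of that proposition, combined with (11) and (12), give (ii). The detached students of a cluster lie at different scales, so the number of distinct means is

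$$
\sum_\ell(q_\ell+1)=m+\binom m2 .
$$

Proposition D.1 shows that each such point is a strict local minimizer with positive definite Hessian.

*Uniqueness.* By Proposition C.1(d), the difference of two such points with the same assignment satisfies the hypothesis of Proposition D.1. If they were distinct, each would have smaller loss than the other.

*Existence.* Deform the weights linearly, for $t\in[0,1]$, from $\pi_i$ to $\widehat\pi_\ell/n_\ell$ on each $S_\ell$. This preserves every $\rho_\ell$ and Assumption 2. Let $\mathcal Z$ be the set of pairs $(t,\mu)$ for which $\mu\in U$ is second-order stationary.

This set is compact, and its configurations lie in the interior of $U$. Their Hessians are positive definite, so the implicit function theorem makes $\mathcal Z$ locally a graph over $t$. It is therefore a finite union of continuous paths, each defined on all of $[0,1]$. The assignment is constant along each path, because $i_j$ is the unique maximizer of $y_{ij}$.

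At $t=1$, minimize $\mathcal L$ over $U$. Lemma B.1 gives $\langle\nabla\mathcal L,\mu-\widetilde\mu\rangle>0$ on the boundary, so the minimizer is interior and hence second-order stationary. The loss at $t=1$ is invariant under permutations within clusters. These permutations produce every assignment. Following the paths back to $t=0$ proves existence.

Finally, Lemma A.4 transfers the classification and strict local minimality from $\mathcal H^n$ to $\mathbb R^{nd}$. ∎

**Proof of Theorem 3.2.** Proposition B.2(i) gives the upper bound on the distance. Theorem 3.1(ii), applied to a closest pair of teachers, gives the lower bound.

Proposition D.1 implies $\lambda\ge e^{-CR}F_{\min}^{3/2}$. For the reverse bound, take a farthest pair, with $\rho_\ell>\rho_k$, and let $k=k_a$ in cluster $\ell$. Since $n_\ell\ge q_\ell+2$, this cluster has two unassigned students $i,i'$. Use $u_i=f_a/\pi_i$ and $u_{i'}=-f_a/\pi_{i'}$ in (3). The integral vanishes, and the form equals

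$$
-\bigl(\pi_i^{-1}+\pi_{i'}^{-1}\bigr)H_0[f_a,f_a]\asymp F_{\min}^{3/2}.
$$

The dimension of the kernel follows from Lemma A.4 with $N=m(m+1)/2$. ∎

**Proof of Corollary 3.3.** Put $a_t:=\|\mu^{(t)}-\widetilde\mu\|^2$. While $a_t\le1$, Lemma B.1 gives, for small $\eta$,

$$
a_{t+1}\le a_t-2\eta(c\varepsilon^2-A\varepsilon)+\eta^2(C\varepsilon+A)^2\le a_t-c'\eta\,(a_t^2-B^2),
$$

with $0\le B\lesssim F_{\max}$. If $a_t\le B$, then $a_{t+1}\le B$. Otherwise,

$$
a_{t+1}-B\le(a_t-B)-c'\eta\,(a_t-B)^2.
$$

The iterates thus stay in $U$, and $a_t\le B+1/(c'\eta t)$. This proves (i).

The set $\mathcal H^n$ is invariant by (1) and (2). The function $\frac12\|\mu\|^2+\log p_{\mu,\pi}(x)$ is a log-sum-exp of convex functions of $\mu$, so every eigenvalue of $\nabla^2\mathcal L$ is at most one. At a minimizer, the Jacobian of the iteration restricted to $\mathcal H^n$ is therefore symmetric with spectral radius $1-\eta\lambda<1$. This proves (ii). ∎
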